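# A Square-Root Threshold for Locality in Multigroup Network Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multigroup connections model of Mohagheghi, Ma and Bullo, the stable number of links between two groups is known when no other group is present. We ask when this number also governs each pair of groups in a larger society. We consider $n$ individuals in $m=o(\sqrt n)$ cliques of comparable sizes, where each interacting pair, taken alone, would form a sufficiently wide edge bundle. If all intergroup weights lie below an explicit multiple of $n^{-1/2}$, then every pairwise stable network and every closed cycle obeys the two-group formula up to an explicit error. For every fixed $m\ge4$ the order $n^{-1/2}$ is sharp: in an explicit range above it, we construct stable networks with $\Omega(n^{3/2})$ interconnections. For large identical groups we find the threshold constant when $m=4,5,10,50$, and asymptotically as $m$ grows. For $m=3250$, our constant is sharp if and only if a Moore graph of degree $57$ exists. For identical groups, the threshold also separates asymptotically efficient coordination from a constant-factor worst-case loss.

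**Index Terms.** Strategic network formation, pairwise stability, edge bundles, phase transition, Moore graphs.

## I. Introduction

### A. Motivation and problem description

An organization with many groups is much easier to understand if its groups can be studied two at a time. Mohagheghi, Ma and Bullo [1] introduced a model in which a matrix $F$ records how much each pair of groups needs to coordinate. They computed the stable number of interconnections for two groups and left the general case open. They also suggested that the two-group analysis describes the local topology of larger networks.

The obstacle is that an individual may link into one group in order to reach another. Such links can sustain one another, and they can replace direct links. This paper determines the scale at which that happens in the edge-bundle regime.

### B. Related literature

The connections model and pairwise stability are due to Jackson and Wolinsky [2]. Jackson and Watts [3] showed that myopic link formation ends in a stable network or a closed cycle. Jackson and Rogers [4] and the working paper [5] study communities distinguished by linking costs, and obtain diameter bounds and efficient architectures. Bridges, bundles, co-memberships and liaisons are compared in [6].

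The closest work is [1]. For more than two groups, it gives conditions for disjoint or minimally connected cliques to be stable. It also states that the two-group condition for redundant links remains sufficient [1, Theorem V.5(i)]. Example IV.4 below shows that this statement needs a further hypothesis.

Several of our tools have precedents in network creation games. Corbo and Parkes [7] used Moore graphs as stable networks, and Albers et al. [8] built equilibria from affine planes. Charging a link to the individuals reached through it is also standard; see [8], [9]. Our constructions adapt de Bruijn graphs [10], parallel classes of lines, and polarity graphs [11]. Moore graphs of diameter two exist for degrees $2$, $3$ and $7$, and the only other possible degree is $57$ [12]. That case is open; see [13].

### C. Statement of contribution

We work throughout in the range where groups form cliques and direct benefits alone do not pay for an extra interconnection. We call a society *local* if all its long-run outcomes consist of matchings whose sizes follow the two-group formula up to the error in Definition II.1.

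First, we prove locality for unequal sizes and heterogeneous weights (Theorem III.3). For comparable sizes and $m=o(\sqrt n)$, it suffices that the predicted bundles have width at least $C\sqrt n$ and that the weights lie a constant factor below
$$\frac{c}{(\delta^2-\delta^3)\sqrt n},$$
where $c$ is the link cost and $\delta$ the decay factor. With fixed $m$, bundles of linear width and a polylogarithmic margin, the dynamics becomes local within $O(n^2\log n)$ periods with high probability (Theorem III.5).

Second, we prove a converse for every fixed $m\ge4$ and comparable sizes (Theorem IV.5). If all pairs have weights in an explicit range, and two disjoint pairs have weights above a large multiple of $n^{-1/2}$, then a dense stable network exists.

Third, for identical groups we find the threshold constant in the cases listed in the abstract (Theorems III.4, IV.6 and IV.7). We also determine its effect on efficiency (Theorem V.1).

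### D. Preliminaries

There are $n$ individuals in $m\ge2$ groups $P_\alpha$ of sizes $s_\alpha$. The group of $i$ is $g(i)$, and $L$ is an upper bound on $s_{\max}/s_{\min}$. Distances in a network $\mathcal E$ are written $d_{ij}$ and $d(i,P_\alpha)$. Two individuals are *far* if their distance is at least $3$.

An *interconnection* is a link between different groups. We write $\deg(i)$ for the number of interconnections at $i$, and call their other ends the *outside neighbors* of $i$. A *two-path* is a path of two interconnections. Two groups are *adjacent* if an interconnection joins them.

The ordered pair $(i,j)$ denotes an interconnection viewed from $i$. It is *repeated* if $i$ has another link into $P_{g(j)}$.

## II. Multigroup Network Formation Model

Let $F$ be a symmetric $m\times m$ matrix with unit diagonal, let $\hat F_{ij}=F_{g(i)g(j)}$, and let $0<\delta<1$. The payoff in [1] is
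$$U_i(\mathcal E)=\sum_{j\ne i}\hat F_{ij}\,\delta^{d_{ij}}-c\,|\{j:ij\in\mathcal E\}|,\qquad \delta^\infty=0 .$$
In each period, the *Formation Dynamics* selects a uniformly random pair. An absent link is added if neither end loses and one gains. A present link is removed if one end gains by removing it. The absorbing states are the *pairwise stable* networks, and the other recurrent classes are *closed cycles*.

As in [1], put $y_3=\delta-\delta^2$. We assume $0<c<y_3$ and $0\le F_e<c/y_3$ for every pair $e=\{\alpha,\beta\}$ of distinct groups. A link inside a group is then added whenever it is selected and is never removed. Unless stated otherwise, networks therefore contain all such links.

A pair $e$ is *active* if $F_e>0$, and we assume that some pair is active. For an active pair, define $K_e>0$ and $k_e^*$ by
$$c=F_e\,y_3(1+\delta K_e),\qquad k_e^*=\min\{s_\alpha,s_\beta\}-K_e. \tag{1}$$
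A large weight thus corresponds to a small $K_e$. By [1, Theorem IV.1], two groups on their own form $\lceil k_e^*\rceil$ interconnections when $k_e^*>1$ is not an integer. Set
$$\phi=\max_e F_e,\qquad K=\min_e K_e,\qquad D=m+n/K .$$
The groups are *identical* if all sizes equal $s$ and all $F_e$ equal $\phi$.

**Definition II.1 (Locality).** A network is *local* if its groups are cliques, no inactive pair is adjacent, and the interconnections of each active pair $e=\{\alpha,\beta\}$, labeled so that $s_\alpha\ge s_\beta$, form a matching whose size $k_e$ satisfies
$$k_e^*-(m-2)\le k_e\le k_e^*+1+R_e,\qquad R_e=\sum_{\gamma\ne\alpha,\beta}F_{\alpha\gamma}/F_e. \tag{2}$$
The society is *local* if, from every initial network, almost surely all networks from some period onward are local. Equivalently, all stable networks and all members of closed cycles are local.

For $m=2$, (2) recovers the two-group formula. For identical groups, the error is at most $m-1$.

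**Lemma II.2 (Value of a Link).** *Adding the interconnection $ij$ raises the benefit of $i$, before costs, by at least*
$$\hat F_{ij}\,y_3+\delta y_3\sum_h\hat F_{ih}, \tag{3}$$
*where $h$ ranges over the members of $P_{g(j)}$ and the outside neighbors of $j$ that are far from $i$. Equality holds if all active pairs are already adjacent. In particular, if $e=\{g(i),g(j)\}$ is active and more than $K_e$ members of $P_{g(j)}$ are far from $i$, then $i$ strictly gains from the link.*

*Proof.* The link brings $j$ to distance $1$ and all neighbors of $j$ to distance at most $2$. If all active pairs are adjacent, everyone whom $i$ values is already within distance $3$, so nothing else contributes. The last claim follows from (1). ∎

Call a repeated link $(i,j)$ *spare* if its removal leaves $d(i,P_\gamma)$ unchanged whenever $\{g(i),\gamma\}$ is active. Let $Q(i,j)$ be the set of $h\ne j$ with $\hat F_{ih}>0$ whose distance from $i$ increases when $ij$ is removed. Every shortest path from $i$ to such an $h$ starts with $ij$. For fixed $i$, these sets are therefore disjoint.

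**Lemma II.3 (Spare Links).** *Suppose that no individual $i$ gains by removing a repeated link $(i,j)$.*

*(i) The repeated, nonspare links of $i$ can be assigned to distinct groups $\gamma$ for which $\{g(i),\gamma\}$ is active and nonadjacent. In total, $i$ has at most $m-1$ nonspare interconnections.*

*(ii) If $(i,j)$ is spare, then every $h\in Q(i,j)$ satisfies $d_{ih}=d(i,P_{g(h)})\ge2$. Those with $d_{ih}=2$ are outside neighbors of $j$. Moreover,*
$$\sum_{h\in Q(i,j)}\hat F_{ih}\,\delta^{d_{ih}-2}\ge\phi K,\qquad\text{so}\quad |Q(i,j)|\ge K. \tag{4}$$

*(iii) If the other groups into which $i$ has no link contain $n_i$ individuals in total, then $\deg(i)\le m+n_i/K\le D$.*

*Proof.* (i) The distance from $i$ to an adjacent group is either $1$, or $2$ through a member of $i$'s own group. Removing a repeated link of $i$ does not change it. For each nonadjacent group, at most one link of $i$ starts all shortest paths to that group. Finally, $i$ has at most one nonrepeated link into each adjacent group.

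(ii) Before and after the removal, each member of a valued group $P_\gamma$ lies at distance $d(i,P_\gamma)$ or $d(i,P_\gamma)+1$. Hence each $h\in Q(i,j)$ moves from the first value to the second. Neighbors of $i$ other than $j$ do not move, so the first value is at least $2$. In particular $g(h)\ne g(j)$, and $h$ is an outside neighbor of $j$ if $d_{ih}=2$.

The individual $j$ moves to distance $2$. The lost benefit is therefore
$$\hat F_{ij}y_3+y_3\sum_{h\in Q(i,j)}\hat F_{ih}\delta^{d_{ih}-1}.$$
This is at least $c=\phi y_3(1+\delta K)$, which gives (4).

(iii) Combine (i), (ii) and the disjointness of the sets $Q(i,j)$. ∎

## III. Results on Formation of Edge Bundles

### A. Pairwise stability and convergence

Let $\mathcal M$ be the set of networks that have no repeated link and in which every active pair is adjacent. Call a network *settled* if it satisfies the hypothesis of Lemma II.3 and the dynamics cannot add a link between a nonadjacent active pair.

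**Lemma III.1 (Reduction).** *Suppose $K\ge m$ and $k_e^*\ge m$ for all active $e$. Then $\mathcal M$ and the set of local networks are both invariant. A trajectory starting in $\mathcal M$ is local once every pair of individuals has been selected. If all settled networks belong to $\mathcal M$, the society is local.*

*Proof.* In $\mathcal M$, (3) shows that a new repeated link, or any link between an inactive pair, is worth at most $\phi y_3(1+\delta(m-2))<c$. Such links are never added, and links between inactive pairs are removed when selected.

Let $e=\{\alpha,\beta\}$ be active, with $s_\alpha\ge s_\beta$. Consider a link $ij$, with $i\in P_\alpha$ and $j\in P_\beta$, that extends a matching of size $k$. Without this link, $i$ reaches in two steps $k$ members of $P_\beta$ through its own group, and at most $m-2$ more through third groups. The same holds for $j$. By Lemma II.2, both strictly want the link if $k<k_e^*-(m-2)$. This includes $k=0$, so $\mathcal M$ is invariant.

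For $k\ge1$, (3) bounds the value of the link to $i$ by
$$F_ey_3\big(1+\delta(s_\beta-k+R_e)\big),$$
which is less than $c$ if $k>k_e^*+R_e$.

Thus $k_e$ never leaves the interval (2). Below that interval, every selected unmatched pair links and no link is removed. Above it, every selected link is removed and none is added. The interval contains an integer, so $k_e$ has entered it once all pairs have been selected.

Finally, a settled network can be reached from any network. Complete the cliques. Then, as long as possible, remove an unwanted repeated link or add an acceptable link between a nonadjacent active pair. Removals of this kind preserve adjacency of groups, and each addition creates a new adjacency, so the procedure ends. The Markov chain is finite, and the last claim follows. ∎

Let $\mathcal B$ denote the set of nonadjacent active pairs of a network.

**Lemma III.2 (Nonadjacent Pairs).** *In a settled network, let $e\in\mathcal B$ with $k_e^*>0$. At least $s_{\min}k_e^*$ two-paths join the two groups of $e$. At most $K_e$ of their members are at distance $3$ or more from the other group.*

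*Proof.* By Lemma II.2, we can write $e=\{\alpha,\gamma\}$ so that each member of $P_\gamma$ is far from at most $K_e$ members of $P_\alpha$. Each member of $P_\gamma$ is then at distance $2$ from at least $s_\alpha-K_e\ge k_e^*>0$ members of $P_\alpha$. The paths involved are two-paths because the groups are nonadjacent. Both claims follow. ∎

**Theorem III.3 (Locality for Arbitrarily Many Groups).** *Suppose that $D<K$ and that every active pair satisfies*
$$k_e^*>\frac{5LDK}{K-D}.$$
*Then the society is local.*

*Proof.* The hypotheses of Lemma III.1 hold, so consider a settled network. Put $\theta=K/(K-D)$.

For a spare link $(i,j)$, the terms of (4) with $d_{ih}=2$ sum to at most $\phi\deg(j)\le\phi D$. The terms with $d_{ih}\ge3$ therefore sum to at least $\phi(K-D)$.

Each of the latter terms has $d(i,P_{g(h)})\ge3$, so it belongs to a pair $e\in\mathcal B$. By Lemma III.2 and disjointness, $e$ supplies at most $K_es_{\max}$ such terms over all spare links. Each is at most $\delta F_e$, and $\delta F_eK_e\le c/y_3\le2\phi K$. Hence there are at most $2\theta|\mathcal B|s_{\max}$ spare ordered links.

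By Lemma II.3(i), the number of repeated ordered links is then at most
$$4\theta|\mathcal B|s_{\max}. \tag{5}$$

Now count the two-paths $i,j,h$ with $\{g(i),g(h)\}\in\mathcal B$. For each pair in $\mathcal B$ and each $j$, at most one such path has neither $(j,i)$ nor $(j,h)$ repeated. Each repeated link $(j,i)$ lies on at most $D$ two-paths with middle $j$. Lemma III.2 and the bound $n\le Ds_{\max}$ give
$$s_{\min}\sum_{e\in\mathcal B}k_e^*\le|\mathcal B|\,(n+4\theta Ds_{\max})\le5\theta Ds_{\max}|\mathcal B| .$$
The hypothesis forces $\mathcal B=\emptyset$. By (5) there is then no repeated link, so the network lies in $\mathcal M$. ∎

For example, fix $\varepsilon>0$ and let $m=o(\sqrt n)$. For large $n$, the theorem applies whenever
$$K\ge(1+\varepsilon)\sqrt n\qquad\text{and}\qquad k_e^*>5L(1+1/\varepsilon)\sqrt n\ \text{ for all active } e .$$
Since $\phi/F_e\le K_e/K\le s_{\max}/K$, the error term then satisfies $R_e\le L\sqrt n$.

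For identical groups we can identify a sharper constant. Define
$$\kappa_m=\max_{r\in\{1,\dots,m-1\}}(m-1-r)\Big(1-\frac1r\Big).$$

**Theorem III.4 (Locality for Identical Groups).** *A society of identical groups is local if*
$$\sqrt{\kappa_ms}+3m^5\le K\le s-3m^5 .$$

*Proof.* Consider a settled network. Call an individual *remote* if it is at distance at least $3$ from some group. By Lemma III.2, there are at most $\binom m2K$ remote individuals.

For each $j$, fix a *main group* containing the largest number of its outside neighbors. Call $j$ a *broker* if $(i,j)$ is spare for some nonremote $i$ in that group. Since $KD\le2ms$, at most $mn+\binom m2KD\le m^3s$ ordered links are nonspare or start at a remote individual. All links into a nonbroker from its main group are of these kinds. Therefore
$$\sum_{j\text{ not a broker}}\deg(j)\le m^4s. \tag{6}$$

Suppose a broker $j$ has links into $r$ groups, with $b$ links into its main group. The set $Q(i,j)$ consists of outside neighbors of $j$ that are not in the main group. Lemma II.3 gives
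$$K\le\deg(j)-b\le\Big(1-\frac1r\Big)\deg(j),\qquad K(\deg(j)-m)\le\sum_{(j,i)\text{ spare}}|Q(j,i)|\le(m-1-r)s. \tag{7}$$
Hence $K^2\le mK+\kappa_ms$, contrary to the hypothesis. So there are no brokers.

By (6), there are at most $Dm^4s/2\le m^5s^2/K$ two-paths. If $\mathcal B\neq\emptyset$, Lemma III.2 gives $K(s-K)\le m^5s$. This is impossible because $K$ and $s-K$ are both at least $3m^5$. Thus $\mathcal B=\emptyset$, nobody is remote, and every repeated link is spare.

Let $H=\{j:\deg(j)\ge K\}$. By (4), every repeated link $(i,j)$ has $j\in H$. Each $j\in H$ has at least $K/m\ge2$ links into its main group. These are repeated for $j$, so their other ends lie in $H$. None is repeated for its other end, because $j$ is not a broker.

Counting nonrepeated ordered links that start in $H$ gives $|H|K/m\le|H|(m-1)$. Hence $H=\emptyset$ and there is no repeated link. Lemma III.1 completes the proof. ∎

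Since $\kappa_2=\kappa_3=0$, two or three identical groups have no threshold at the scale $K\asymp\sqrt n$.

### B. Convergence time

**Theorem III.5 (Rapid Convergence to Local Networks).** *Fix $m$, $\delta$ and $\eta>0$. Suppose $K\ge\sqrt n\ln^2n$ and $k_e^*\ge\eta n$ for all active $e$. From any initial network, with probability $1-o(1)$, the network is local at all times after $O(n^2\log n)$ periods.*

*Proof.* Let $M=\binom n2$, and divide time into rounds of $\lceil3M\ln n\rceil$ periods. With probability $1-o(1)$, every pair is selected in each of the first six rounds. The cliques are complete after round 1.

Fix $i$, and let $B$ be its benefit from other groups. Put $A=\phi n/(1-\delta)$, so that $B\le A$ and $c\le A$. Define
$$X=1+\frac{c\deg(i)-B}{A},\qquad\text{so that}\qquad \frac{c\deg(i)}A\le X\le n+1 .$$
No link addition made by the dynamics increases $X$.

Let $b_f\le A$ be the fall in $B$ caused by removing the interconnection $f$. At most $d_{ih}$ links lie on all shortest paths from $i$ to $h$, and $d\delta^d\le1/(1-\delta)$. Hence $\sum_fb_f\le A$. It follows that at least $\deg(i)-2A/c$ links of $i$ have $b_f\le c/2$. Each of these is removed when selected, lowering $X$ by at least $c/(2A)$.

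On $[0,1]$ we have $e^x-1\le2x$ and $e^{-x}-1\le-x/2$. Therefore
$$\mathbb E\big[e^{X_{t+1}}\mid\mathcal E_t\big]\le e^{X_t}\Big(1+\frac{3-X_t/4}{M}\Big).$$
Let $\psi_t=\ln\mathbb Ee^{X_t}$. Jensen's inequality for $z\ln z$ gives
$$\psi_{t+1}-12\le\Big(1-\frac1{4M}\Big)(\psi_t-12).$$
So $\psi_t\le13$ after round 3. By Markov's inequality and a union bound, with probability $1-o(1)$ all degrees throughout rounds 4 and 5 are at most
$$D'=5A\ln n/c=O(\sqrt n/\ln n).$$

While this bound holds, suppose an active pair has $k_e\le2$ links. Each member with no link into the other group is far from at least $K_e+\eta n-2-D'^2>K_e$ of that group's members. In each period, $k_e$ therefore rises with probability at least $\eta^2$ and falls with probability $O(n^{-2})$. A descent from $2$ to $0$ needs two consecutive falls, which has probability $O(n^{-4})$ per attempt. So, with probability $1-o(1)$, $k_e$ is at least $2$ at some time in round 4 and then stays positive through round 5.

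During round 5, (3) values every repeated link at no more than $\phi y_3(1+\delta D')<c$. None is added, and each is removed when selected. The network is then in $\mathcal M$. By Lemma III.1, it is local from the end of round 6 onward. ∎

The order $n^2\log n$ is optimal, since from the empty network every pair inside a group must be selected.

**Remark III.6 (Weak Pairs).** Some lower bound on $k_e^*$ is necessary. Join ten identical groups by $k$ disjoint copies of one Petersen graph, each using one member of each group.

Removing an interconnection loses each end at least $\phi y_3(1+\delta(1+2\delta)(s-k))$ in benefit. A new link is worth at most $\phi y_3(1+\delta(s+3))$ to an individual of positive degree. Between two individuals of degree zero, it is worth at most $\phi y_3(1+\delta(1+\delta)s)$. The network is therefore stable if
$$(1+\delta)s+3<K\le(1+2\delta)(s-k).$$
This allows $k=\Theta(s)$, although two groups alone would form at most one link.

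## IV. Dense Multigroup Connectivity Structures

### A. Pairwise stability

In this section all pairs are active.

**Definition IV.1 (Core).** Let $\mathcal T$ be a graph on some of the groups. A pair of distinct nonadjacent vertices of $\mathcal T$ is *open*. Every other pair of groups is *closed*. A *core of strength $\tau$* consists of sets $Z_\alpha\subseteq P_\alpha$, for $\alpha\in\mathcal T$, and links between these sets along the edges of $\mathcal T$, such that:

1. each member of $Z_\alpha$ has a link into every group adjacent to $\alpha$ in $\mathcal T$;
2. for each open pair $\{\alpha,\gamma\}$, any $i\in Z_\alpha$ and $h\in Z_\gamma$ are joined by exactly one path of two core links;
3. for each core link $(i,j)$, $j$ has at least $\tau$ core links into groups that form an open pair with $g(i)$.

The core is *balanced* if $s_\alpha-|Z_\alpha|=s_\gamma-|Z_\gamma|$ for all open pairs. Let $\Delta$ be $m$ plus the largest number of core links at one individual.

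**Lemma IV.2 (Completion).** *Suppose $K>2$. A balanced core extends to a pairwise stable network if*

*(a) $\tau$ and all $|Z_\alpha|$ are at least $K_e+m^2+1/\delta$ for every open $e$, and*

*(b) every group has at least $\sum_eK_e+4m\Delta$ members outside the core.*

*Proof. Construction.* For each closed pair $e$, put $u_e=\lceil K_e\rceil-1\ge2$. Reserve a *block* containing $u_e$ noncore members of every group, with different blocks disjoint. Within this block, label the members of each group by $\mathbb Z_{u_e}$. For all $\mu<\nu$ with $\{\mu,\nu\}\ne e$, join label $x$ in $P_\mu$ to label $x+1$ in $P_\nu$. These links form no triangle, and no interconnection will leave a block.

Next treat the pairs of groups one at a time. For a given pair, the *eligible* individuals are its members outside all blocks, except that core members are excluded if both groups belong to $\mathcal T$. Add a matching between the two eligible sets that covers the smaller one and joins no two individuals already joined by a two-path.

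Such a matching exists. A two-path between the eligible sets has a noncore end, so it contains a matching link. Each individual thus has at most $2m\Delta$ forbidden partners. Both sets have at least $4m\Delta$ members, so Hall's condition holds.

In the resulting network, no matching link is repeated or lies in a triangle.

*Removal of a matching link.* Let $(i,j)$ be such a link, inside or outside a block, and let $e=\{g(i),g(j)\}$. Removing it makes $j$ far from $i$.

If $e$ is closed, the $u_e$ members of $P_{g(j)}$ in the block of $e$ also become far, and $u_e+1\ge K_e$. If $e$ is open, $i$ has no outside neighbor in the core, so all but at most $m$ members of $Z_{g(j)}$ become far. In both cases, Lemma II.2 shows that $i$ does not gain.

*Removal of a core link.* Consider the $\tau$ individuals given by property 3 for the link $(i,j)$. Any other path of length two from $i$ to one of them consists of two matching links, and there are at most $m^2$ such paths. So at least $\tau-m^2$ of these individuals become far. By (a) and (1), the lost benefit is at least $c$.

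*Addition of a link.* If two individuals are far, neither has a link into the other's group. For an open pair, balance ensures that only core members lack such a link. By property 2, an open pair contains no two far individuals.

For a closed pair $e$, choose a side whose eligible set was covered. Call its $u_e$ members in the block of $e$ *exposed*. Every far pair across $e$ includes one of them.

Now consider an absent link $ij$, whose value is given exactly by (3). Suppose first that $i$ is not exposed.

- If $j$ has an exposed outside neighbor, then $j$ has a link into every other group. Nobody is far from $j$, so $j$ strictly loses.
- Otherwise, the sum in (3) for $i$ involves only members of $P_{g(j)}$, and fewer than $K_e$ of them, where $e=\{g(i),g(j)\}$. So $i$ strictly loses.

The case where $j$ is not exposed is symmetric. If both are exposed, then one of them, say $i$, already has a link into the other's group, because each pair has only one exposed side. Everyone far from $i$ then lies in a single third group. The link is worth at most $\phi y_3(1+\delta)<c$ to $i$. ∎

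Taking the empty core gives an existence result.

**Corollary IV.3 (Existence).** *If all pairs are active, $K>2$ and $s_{\min}\ge\sum_eK_e+4m^2$, then there is a local stable network with $k_e=\lfloor k_e^*\rfloor+1$ for every pair $e$.*

We now define *ring cores* on four groups labeled $0,1,2,3$. Take positive integers $a_t$ for $t\in\mathbb Z_8$, and put
$$V_t=\mathbb Z_{a_{t-1}}\times\mathbb Z_{a_t},\qquad Z_\alpha=V_\alpha\sqcup V_{\alpha+4}.$$
Join $(x,y)\in V_t$ to every $(y,z)\in V_{t+1}$. The individuals $(x,y)\in V_t$ and $(z,w)\in V_{t+2}$ have the unique common neighbor $(y,z)\in V_{t+1}$. This is a core on the four-cycle, of strength $\min_ta_t$.

**Example IV.4.** Take four identical groups with $s=50$, $\delta=0.5$, $c=0.2$ and $\phi=0.5$. Then $K=1.2$, and the two-group formula predicts $49$ links for each pair.

The ring core with all $a_t=5$ contains everyone. Together with the cliques it has diameter two. A new link is worth $0.125<c$, and an existing interconnection is worth $0.4375>c$. The network is therefore stable. It has $250$ links on each of four pairs and none on the other two.

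This network is reached from the empty network with positive probability. First form the links from $(x,y)$ to $(x+u,y+u)$ inside each $V_t$, with $u=\pm1$ for even $t$ and $u=\pm2$ for odd $t$. Then add the core links in any order. Just before $ij$ is added, the two within-group neighbors of $j$ are far from $i$, and conversely, because the two sets of shifts are disjoint modulo $5$. The link is therefore worth at least $0.25>c$ to both ends. Finally, complete the cliques.

The condition of [1, Theorem V.5(i)] holds for every pair, yet on this trajectory two pairs never acquire a link.

**Theorem IV.5 (Failure of Locality).** *Fix $m\ge4$, $L$ and $\delta$. There is $\varepsilon>0$ such that the following holds for all large $n$. Suppose that $2<K_e\le s_{\min}/m^2$ for every pair, and that two disjoint pairs $e,e'$ satisfy*
$$K':=\max\{K_e,K_{e'}\}\le\varepsilon\sqrt n .$$
*Then some stable network has $\Omega(n^2/K')$ interconnections, and the society is not local.*

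*Proof.* Label the two pairs $\{0,2\}$ and $\{1,3\}$, with $s_0\ge s_2$ and $s_1\ge s_3$. Let $\ell=\lceil4L\rceil$ and $a=\lceil K'\rceil+C$, where $C$ is an integer constant. Until the last line, implied constants depend only on $m$ and $L$. By taking $C$ large, $\varepsilon$ small and $n$ large, we make $a^2+n/a$ as small a fraction of $n$ as needed.

Use a ring core with $a_1=a_3=a$, $a_5=\ell a+1$ and $a_7=\ell a$. The sizes $z_\alpha=|Z_\alpha|$ are
$$\begin{aligned}z_0&=\ell a\,a_0+a\,a_4,& z_1&=a\,a_0+(\ell a+1)a_4,\\ z_2&=a\,a_2+(\ell a+1)a_6,& z_3&=a\,a_2+\ell a\,a_6.\end{aligned}$$
Balance requires $z_0-z_2=s_0-s_2$ and $z_1-z_3=s_1-s_3$.

Start with $a_2=a_6=\lfloor s_{\min}/(3(\ell+1)a)\rfloor$, so that $z_2$ and $z_3$ equal $s_{\min}/3+O(a+n/a)$. The required values of $z_0$ and $z_1$ lie in $[0.3s_{\min},Ls_{\min}]$. Since $0.3\ell\ge1.2L$, the two linear equations have a real solution with $a_0,a_4=\Theta(n/a)$. Rounding this solution leaves errors $O(a)$ in the balance equations.

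Two integer moves, and their inverses, remove these errors:

- Adding $(\ell,-1)$ to $(a_2,a_6)$ changes $(z_0-z_2,\,z_1-z_3)$ by $(1,0)$.
- Adding $(1,1,\ell+1)$ to $(a_0,a_4,a_2)$ changes it by $(0,1)$.

After $O(a)$ moves the core is balanced. Each even-indexed $a_t$ is still $\Theta(n/a)$ and at least $a$. Each $z_\alpha$ has changed by $O(a^2)$.

The core has strength $a$ and $\Delta=O(n/a)$. Every group has at least $0.6s_{\min}$ noncore members, while $\sum_eK_e\le s_{\min}/2$. So Lemma IV.2 applies. The resulting stable network contains repeated links and at least $a_0a_1a_2=\Omega(n^2/K')$ interconnections. ∎

By Lemma II.3, a stable network has at most $nD/2$ interconnections. For fixed $m\ge4$ and comparable weights in the range of Theorem IV.5, the largest stable number of interconnections is therefore $\Theta(n)$ when $K\ge2\sqrt n$. It is $\Theta(n^2/K)$ when $K$ is below a small multiple of $\sqrt n$.

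### B. The threshold for identical groups

For $t\ge1$, call a graph *$t$-branching* if it has an edge and satisfies two conditions:

- any two distinct nonadjacent vertices have exactly one common neighbor;
- for every ordered edge $(\alpha,\beta)$, at least $t$ neighbors of $\beta$ are distinct from and nonadjacent to $\alpha$.

For $m\ge4$, let $\lambda_m$ be the largest of $1/2$ and the values $t^2$ for which a $t$-branching graph on at most $m$ vertices exists.

A *Moore graph* of degree $r$ is an $r$-regular graph of diameter two on $r^2+1$ vertices. It is $(r-1)$-branching.

**Theorem IV.6 (Sharp Threshold).** *For $m\ge4$ there is $C=C(m,\delta)$ such that every society of identical groups with*
$$2<K\le\sqrt{\lambda_ms}-C$$
*has a stable network with $\Omega(s^{3/2})$ interconnections and is not local. Moreover,*
$$\lambda_m=\kappa_m=\tfrac12,\ 1,\ 4,\ 36\qquad\text{for } m=4,\ 5,\ 10,\ 50,$$
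*and both $\lambda_m/m$ and $\kappa_m/m$ tend to $1$ as $m\to\infty$.*

*Proof.* For the value $1/2$, use a ring core with all $a_t=a$. It has strength $a$ and $2a^2$ members in each of its groups.

Given a $t$-branching graph $\mathcal T$, number its vertices by distinct integers in $\{1,\dots,m\}$. Take $q\equiv1\pmod{m!}$ and $Z_\alpha=\mathbb Z_q^2$. For each edge $\alpha\beta$ of $\mathcal T$, join $(x,y)\in Z_\alpha$ to $(x',y')\in Z_\beta$ when
$$x+\beta y=x'+\alpha y'.$$
Each individual has $q$ links into each neighboring group.

Let $\{\alpha,\gamma\}$ be open, with common neighbor $\beta$. Given one member of $Z_\alpha$ and one of $Z_\gamma$, a common neighbor $(x',y')\in Z_\beta$ must have prescribed values of $x'+\alpha y'$ and $x'+\gamma y'$. There is exactly one solution, because $\alpha-\gamma$ is invertible modulo $q$. This gives a core of strength $tq$.

Both cores are balanced. Choose $a=\sqrt{s/2}-O(1)$ or $q=\sqrt s-O(1)$ so as to leave the $O(\sqrt s)$ noncore members required by Lemma IV.2(b). Condition (a) then holds if $C$ is large. The cores have $\Omega(s^{3/2})$ links, including repeated ones.

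Comparison with Theorem III.4 gives $\lambda_m\le\kappa_m\le m$. Directly, $\kappa_4=1/2$ and $\kappa_{r^2+1}=(r-1)^2$. The pentagon, the Petersen graph and the Hoffman–Singleton graph give the remaining equalities.

For a prime $p\ge3$, join two distinct points of the projective plane over $\mathbb F_p$ when they are orthogonal. This polarity graph has $p^2+p+1$ vertices and minimum degree $p$. Distinct vertices have at most one common neighbor, and exactly one if they are nonadjacent. It is therefore $(p-2)$-branching. The prime number theorem gives $\lambda_m\ge(1-o(1))m$. ∎

For $m=4,5,10,50$, Theorems III.4 and IV.6 locate the transition at $K=\sqrt{\kappa_ms}+O(1)$. The next result shows why the constant is hard to determine for every $m$.

**Theorem IV.7 (Moore Graphs).** *Fix $\delta$, and let $m=r^2+1$ with $r\ge2$. There is a sequence of nonlocal societies of $m$ identical groups with $s\to\infty$ and $K^2/s\to\kappa_m$ if and only if a Moore graph of degree $r$ exists.*

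*Proof.* Theorem IV.6 proves sufficiency. Conversely, Lemma III.1 gives a sequence of settled networks outside $\mathcal M$. We use the terminology of the proof of Theorem III.4. Inequalities (6) and (7) remain valid, since their derivation used only $K<s$. All degrees are $O(\sqrt s)$.

Each network has $\Omega(s^{3/2})$ interconnections. If $\mathcal B\ne\emptyset$, this follows from the $\Omega(s^2)$ two-paths of Lemma III.2. Otherwise there is a repeated link, so $H\neq\emptyset$. A member $j$ of $H$ has at least $K-m$ spare links $(j,i)$. Each of the disjoint sets $Q(j,i)$ contains at least $K-m$ members of $H$, because repeated links of $i$ end in $H$. So $|H|\ge(K-m)^2=\Omega(s)$, which gives the claim.

Call a nonremote broker *good*. By (6) and the bound on remote individuals, all other individuals have total degree $O(s)$. Hence $\Omega(s)$ individuals are good.

The maximum defining $\kappa_m$ is attained only at $r$. So a good individual $j$ has links into exactly $r$ groups, and all inequalities in (7) are asymptotically tight. In particular, the sets $Q(j,i)$ of its spare links cover all but $o(s)$ members of each other group into which $j$ has no link. A covered individual is joined to $j$ by a two-path. It has no link into $P_{g(j)}$, since such a link would give a second path of length two.

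Define the *type* of a good individual as $(\beta,S)$, where $\beta$ is its group and $S$ is the set of groups into which it has interconnections. Pass to a subsequence on which the number of individuals of each type, divided by $s$, converges. Call a type and its members *typical* if the limit is positive.

Atypical individuals have total degree $o(s^{3/2})$ and lie on $o(s^2)$ two-paths. Each typical type $(\beta,S)$ therefore has a member with $o(\sqrt s)$ atypical outside neighbors, from which only $o(s)$ two-paths meet an atypical individual. Considering this member gives three facts:

1. every group contains typical individuals;
2. if $\gamma\notin S\cup\{\beta\}$, then every typical type of $\gamma$ omits $\beta$;
3. for such a $\gamma$, some typical individual in a group of $S$ has a link into $P_\gamma$.

Applying fact 2 twice shows that all typical types of $\beta$ omit the same groups. So each group has a single typical set $S_\beta$, and the relation $\gamma\in S_\beta$ is symmetric. This defines an $r$-regular graph on $r^2+1$ vertices. By fact 3, its diameter is two. ∎

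## V. Efficiency

Let $v=\sum_iU_i$, and let $\mathcal E_0$ be the disjoint union of the cliques. The *coordination welfare* of a network is $w(\mathcal E)=v(\mathcal E)-v(\mathcal E_0)$. Define
$$\mathrm{PoA}_w=\frac{\max_{\mathcal E}w(\mathcal E)}{\min_{\mathcal E\text{ stable}}w(\mathcal E)} .$$
We subtract $v(\mathcal E_0)$ because payoffs inside the groups would otherwise dominate when $\phi$ is small.

**Theorem V.1 (Efficiency Across the Threshold).** *Fix $m$ and $\delta$. Consider identical groups with $s\to\infty$ and $2<K=o(s)$.*

*(i) If $K\ge\sqrt{\kappa_ms}+3m^5$, then $\mathrm{PoA}_w\to1$. Every stable network has $(1-o(1))\binom m2s$ interconnections, while every efficient network has at most $(m-1)s$.*

*(ii) If $m\ge4$ and $K\le\sqrt{\lambda_ms}-C$, with $C$ as in Theorem IV.6, then $\liminf\mathrm{PoA}_w>1$.*

*(iii) In all cases, $\limsup\mathrm{PoA}_w\le1/\delta$. No smaller bound holds for all $m$.*

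*Proof.* Stable networks exist by Corollary IV.3. Efficient networks contain the cliques, since adding a link inside a group raises $v$. For a network with $I$ interconnections, (1) gives
$$w=\phi\delta^2n(n-s)-2\phi\delta y_3KI-\phi\sum_{(i,h)\text{ far}}\big(\delta^2-\delta^{d_{ih}}\big). \tag{8}$$
A single individual linked to everyone achieves $I=n-s$ with no far pairs. Hence efficient networks have $I\le n-s$, and the optimum is $w^*=(1-o(1))\phi\delta^2n(n-s)$.

In a stable network, Lemma II.2 shows that each pair of groups has a side whose members are each far from at most $K$ members of the other side. The last term of (8) is therefore $o(w^*)$, and
$$\frac{w}{w^*}=1-(1-\delta)\frac{2KI}{n(n-s)}+o(1). \tag{9}$$

In case (i), Theorem III.4 gives the stated value of $I$, so (9) tends to $1$. In case (ii), Theorem IV.5 for $K\le\varepsilon\sqrt n$, and Theorem IV.6 otherwise, give a stable network with $KI=\Omega(n^2)$.

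For (iii), Lemma II.3 gives $2KI\le n(n-s)+mnK$, so (9) is at least $\delta-o(1)$. For sharpness, take $m=p^2+p+1$, the polarity core, and $K=(p-2)\sqrt s-C$. Then $2I\ge p^3q^3$, so
$$\liminf_{s\to\infty}\frac{2KI}{n(n-s)}\ge\frac{p^3(p-2)}{m^2}.$$
The right side tends to $1$ as $p\to\infty$. ∎

For two groups, efficient networks have at least as many interconnections as stable ones [1]. In the range of part (i), this comparison is reversed for every $m\ge3$.

## VI. Conclusion

For a fixed number $m\ge4$ of groups with comparable sizes and weights, in the bundle range studied here, the two-group formula governs all long-run outcomes up to weights of order $n^{-1/2}$, and no further. Beyond that scale, links formed to reach third groups can sustain one another. Dense stable networks then coexist with the local ones.

Several questions remain open. Locality confines the number of links between each pair, but we have not shown that the network itself stops changing. We have shown that a dense network can arise from the empty network, but not how likely this is. Our results do not classify societies with active pairs in the bridge or co-membership regimes. Finally, for identical groups we have determined the exact threshold constant only for $m=4,5,10,50$. By Theorem IV.7, determining it for $m=3250$ would decide whether the last Moore graph exists.
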